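\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\fr}{\mathrm{free}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\calD}{{\mathcal D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Upper Bound for Collapsibility of Planar Good Covers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the collapsibility of nerves of good covers. A good cover in $\R^d$ is a finite family of open sets whose nonempty intersections are all homeomorphic to $\R^d$. A simplicial complex is $k$-collapsible if it can be emptied by repeatedly choosing a face with at most $k$ vertices that lies in a unique maximal face, and deleting all faces that contain it.

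\citet{W1975} conjectured that the nerve of a good cover in $\R^d$ is $d$-collapsible. \citet{T2012} disproved this and asked for which $d\ge2$ the nerve is at least $d'$-collapsible, with $d'$ depending only on $d$, and how small $d'$ can be. Only lower bounds were known. We prove that the nerve of every good cover in the plane, and on any other surface, is $3$-collapsible, which is best possible. The proof resembles the smallest-restriction argument used by \citet{HWLW2017} to bound the recursive teaching dimension. We complete the answer by showing that no $d'$ exists for $d\ge3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The intersection pattern of a family of sets is recorded by its nerve, the simplicial complex of all subfamilies with a common point. Helly's theorem and its relatives are restrictions on the nerves of convex sets. \citet{W1975} found a combinatorial property behind many of these restrictions: the nerve of finitely many convex sets in $\R^d$ is $d$-collapsible. Informally, it can be taken apart in steps, each of which is specified by at most $d$ sets. Section \ref{sec:preli} has the formal definition.

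Good covers are the topological counterpart of families of convex sets. The sets may be curved, but every nonempty intersection must be an open ball. Helly's theorem \citep{H1930}, the fractional Helly theorem, the $(p,q)$-theorem \citep{AKMM2002} and the colorful Helly theorem \citep{KM2005} all extend to good covers. These extensions go through homology, which carries less information than collapsibility \citep{MT2009}. For instance, \citet{KM2005} obtain a stronger conclusion for collapsible complexes than under their homological hypothesis. We refer to \citep{T2013} for a survey.

Wegner conjectured that his theorem extends to good covers as well. \citet{T2012} refuted the conjecture with a planar good cover whose nerve is not $2$-collapsible. He then posed an open problem (Question 4.1 in his paper): for which $d\ge2$ is there an integer $d'$ such that the nerve of every good cover in $\R^d$ is $d'$-collapsible, and what is the least such $d'$?

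Tancer's examples show that $d'\ge d+1$, and that $d'\ge 3d/2$ when $d$ is even. To our knowledge, no upper bound was known for any $d\ge2$. Wegner's proof sweeps a hyperplane across the sets, and Tancer's example shows that a good cover need not admit such a sweep, even by a curve.

Our main result is that $d'=3$ for $d=2$. The same bound holds on every surface, whatever its genus. We also give a short construction showing that no $d'$ exists for $d\ge3$, so the question is answered in all dimensions.

The idea of the upper bound has a parallel in learning theory. A face that lies in a unique maximal face is a teaching set for that maximal face, and a sequence of collapses resembles a recursive teaching plan. To find small teaching sets, \citet{HWLW2017}, building on \citet{K1999}, \citet{MSWY2015} and \citet{CCT2016}, fix the labels of $k$ coordinates so that the remaining class is nonempty and as small as possible. That class must be simpler than the original one, since otherwise some of the fixed coordinates could be exchanged for others to give a smaller class. Our argument resembles the case $k\le2$, where the coordinates are the sets of the cover and the labels are ``inside'' and ``outside''.

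In two dimensions the argument takes a classical form. Minimal lenses in an arrangement of curves, and the way to empty them triangle by triangle, are due to Steinitz; see \citep[Section 13.1]{G1967}. Related moves are used by \citet{SH1991} to sweep arrangements. Such moves can in general create new intersections, which a collapse never does. What we add is that in a good cover the smallest lens lies \emph{inside} one of its two sets. It can therefore be emptied by shrinking that set alone, and each step either preserves the nerve or is a $3$-collapse.

Section \ref{sec:preli} collects the definitions. Section \ref{sec:main} contains the theorems and their proofs, and Section \ref{sec:discussion} discusses what remains open.

\section{Preliminaries}\label{sec:preli}

All abstract simplicial complexes are finite, and their maximal faces are called \emph{facets}. For a family of sets $(S_v)_{v\in V}$ and a nonempty $\sigma\subseteq V$, write $S_\sigma=\bigcap_{v\in\sigma}S_v$. The \emph{nerve} of the family consists of the empty set and all $\sigma$ with $S_\sigma\ne\emptyset$.

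A face of a complex $K$ is \emph{free} if it is contained in exactly one facet, possibly itself. Let $\fr(K)$ be the least number of vertices of a free face.

\begin{definition}[Collapsibility \citep{W1975}]
An elementary $k$-collapse chooses a free face $\rho$ with $|\rho|\le k$ and deletes all faces containing $\rho$. A complex $K$ is $k$-collapsible if a sequence of elementary $k$-collapses removes all its vertices. The least such $k$ is denoted by $\col(K)$.
\end{definition}

The first collapse needs a free face, so $\col(K)\ge\fr(K)$.

\begin{definition}[Good Cover]
A good cover in a $d$-manifold is a finite family $(U_v)_{v\in V}$ of nonempty open sets such that every $U_\sigma$ is empty or homeomorphic to $\R^d$. The sets need not cover the manifold.
\end{definition}

A \emph{surface} is a $2$-manifold without boundary, with a fixed triangulation. Arcs, discs and polyhedra are piecewise linear. We use the Jordan--Schoenflies theorem and the basic properties of regular neighborhoods \citep{RS1972} without further comment. Most of the work is done with the following tame version of a good cover.

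\begin{definition}[Disc System]
A disc system is a finite family $\calD=(D_v)_{v\in V}$ of closed discs on a surface with two properties.
\begin{enumerate}
\item[(i)] The boundaries $\partial D_v$, called the curves of $\calD$, are in general position: two curves meet in finitely many points and cross at each of them, and no point lies on three curves.
\item[(ii)] Every $D_\sigma$ is empty or a closed disc.
\end{enumerate}
\end{definition}

The next notion resembles the restriction of a concept class by at most two labeled coordinates.

\begin{definition}[Cell]
A cell of $\calD$ is a closed disc $L$, contained in some member of $\calD$, whose boundary is either a whole curve or the union of two arcs from two different curves.
\end{definition}

Every member of $\calD$ is a cell, and there are finitely many cells. A cell may be crossed by other curves, and it need not lie inside the members whose curves bound it.

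\begin{definition}[Simple Lens]
A simple lens is a closed disc $L$ bounded by arcs $\alpha\subseteq\partial A$ and $\beta\subseteq\partial B$, where $A,B$ are different members of $\calD$, such that:
\begin{enumerate}
\item[(a)] $L\subseteq A$, and $\inte L$ meets neither $\partial A$ nor $\partial B$;
\item[(b)] the other curves meet $L$ in arcs, called strands, each of which runs through $\inte L$ from an interior point of $\alpha$ to an interior point of $\beta$;
\item[(c)] any two strands cross at most once.
\end{enumerate}
\end{definition}

Tancer's question asks for the values of the following function.

\begin{definition}
Let $f(d)$ be the supremum of $\col(K)$ over all nerves $K$ of good covers in $\R^d$.
\end{definition}

Wegner's theorem gives $f(1)=1$. \citet[Proposition 2.1]{T2012} constructed a good cover in $\R^2$ whose nerve $K$ has $\fr(K)=3$, so $f(2)\ge3$.

\section{Main Results}\label{sec:main}

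Most of this section is devoted to the upper bound in dimension two.

\begin{theorem}\label{thm:main}
The nerve of every good cover on a surface is $3$-collapsible.
\end{theorem}

The plan is as follows. The first step is to take a smallest cell of a disc system. If a curve entered and left it through the same side, or if two curves crossed twice inside it, we could exchange one or both of its sides for these curves and get a smaller cell. Together with property (ii), this shows that the cell is a simple lens, apart from one trivial case.

The second step is to shrink the member $A$ until the lens disappears. This changes the nerve only by elementary $3$-collapses and lowers the number of crossings, so induction applies. Finally, we show that every good cover on a surface has the same nerve as a disc system.

We begin with the exchange argument.

\begin{lemma}\label{lemma:smallest}
Let $L$ be a cell of a disc system $\calD$ that is minimal under inclusion. Then either $L$ is a member of $\calD$ and no other curve meets it, or $L$ is a simple lens.
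\end{lemma}

\begin{proof}
Fix a member $D\supseteq L$, and let $Y$ consist of the one or two members whose curves form $\partial L$. Every simple closed curve in $L$ bounds a disc in $L$. Minimality therefore gives:
\begin{quote}
$(*)$\quad Apart from $\partial L$, the disc $L$ contains no whole curve, and no simple closed curve made of two arcs from two different curves.
\end{quote}
A curve of a member of $Y$ contains an arc of $\partial L$, and any other curve that meets $\partial L$ crosses it. By $(*)$, no curve lies in $\inte L$. So each curve meets $\inte L$ in open arcs with two distinct ends on $\partial L$. Call their closures \emph{chords}.

Suppose $Y=\{A\}$. A chord together with an arc of $\partial A$ would violate $(*)$. Hence no other curve meets $L$.

Suppose $Y=\{A,B\}$, with closed arcs $\alpha\subseteq\partial A$ and $\beta\subseteq\partial B$ forming $\partial L$. A chord of $\partial A$ cannot end at an interior point of $\alpha$, because $\partial A$ is a simple curve. So both its ends lie on $\beta$, and together with a subarc of $\beta$ it violates $(*)$. Thus $\partial A$ has no chords, and by symmetry neither has $\partial B$. A chord of a third curve cannot end at a common end of $\alpha$ and $\beta$, by (i). It cannot have both ends on $\alpha$ or both on $\beta$, by $(*)$. This proves (b).

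Now let two chords $s,s'$ cross at least twice. They belong to different curves. Choose two of their crossings that are consecutive along $s$. The subarcs of $s$ and $s'$ between these points form a simple closed curve, again violating $(*)$. This proves (c).

In both cases $\inte L$ misses the curves of $Y$. So each member of $Y$ either contains $L$ or is disjoint from $\inte L$. Assume that all of them are disjoint from $\inte L$, and put
\[
W=\bigcup_{E\in Y}(E\cap D).
\]
By (ii), $W$ is a disc, or a union of two discs whose intersection $A\cap B\cap D$ is a disc. (This intersection is nonempty, as it contains the ends of $\alpha$.) By van Kampen's theorem, $W$ is simply connected. But
\[
\partial L\subseteq W\subseteq D\setminus\inte L,
\]
and $\partial L$ is not null-homotopic in $D\setminus\inte L$. This is a contradiction.

Hence some member of $Y$, which we name $A$, contains $L$. If $|Y|=1$, then $L=A$. If $|Y|=2$, we obtain (a).
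\end{proof}

We next describe a single shrinking step. For $k\in\{1,2,3\}$, a \emph{$k$-gon} is a closed disc $\Delta$ bounded by $k$ arcs from $k$ different curves (a whole curve if $k=1$), such that no curve meets $\inte\Delta$ and no further curve meets $\Delta$.

Suppose that $\Delta\subseteq A$, where $\partial A$ is one of these $k$ curves. Let $N$ be a thin regular neighborhood of $\Delta$, a closed disc that meets only these $k$ curves. For $k=2$ they appear in $N$ as two arcs crossing twice, and for $k=3$ as three arcs crossing pairwise once. To \emph{shrink $A$ across $\Delta$} is to replace $A$ by $A\setminus\inte N$. For $k=1$ this deletes $A$ from the family. For $k=2$ it removes two crossings. For $k=3$ it moves $\partial A$ past the opposite corner of $\Delta$ and keeps the number of crossings.

\begin{lemma}\label{lemma:move}
Shrinking a member across a $k$-gon gives a disc system. Its nerve is either the old nerve or is obtained from it by one elementary $k$-collapse.
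\end{lemma}

\begin{proof}
Property (i) is clear. Write $A=D_a$, and let $\rho\ni a$ be the set of indices of the $k$ curves bounding $\Delta$. Only the sets $D_\sigma$ with $a\in\sigma$ can change, and they are replaced by $D_\sigma\setminus\inte N$. In particular, the nerve gains no faces.

A member with index outside $\rho$ contains $N$ or is disjoint from it. So we need only consider those $\sigma\ni a$ for which $D_\sigma\cap N=D_{\sigma\cap\rho}\cap N$. There are three cases.

\emph{Case 1: $\rho\not\subseteq\sigma$.} Then $D_\sigma\cap N$ is one side of a single arc or, when $k=3$, possibly one of the four quadrants formed by two arcs that cross once.

\emph{Case 2: $\rho\subseteq\sigma$ and $\Delta\not\subseteq D_\rho$.} If $k=2$, then $D_\sigma\cap N$ is the region of $N$ adjacent to $\Delta$ along the side not on $\partial A$. If $k=3$, the arcs cut $N$ into $\Delta$ and six outer regions. These seven regions realize each pattern of inside and outside exactly once, except for the pattern opposite to that of $\Delta$. The missing pattern is outside $A$. Hence $D_\sigma\cap N$ is one of the six outer regions.

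In Cases 1 and 2, $D_\sigma\cap N$ is a disc that meets $\partial N$ in a single arc. This arc cuts the disc $D_\sigma$ into two discs, one of which is $D_\sigma\setminus\inte N$. So $\sigma$ remains a face and (ii) holds for it.

\emph{Case 3: $\rho\subseteq\sigma$ and $\Delta\subseteq D_\rho$.} Then $D_\sigma\cap N=\Delta\subseteq\inte N$. Since $D_\sigma$ is connected, $D_\sigma=\Delta$, and this intersection becomes empty.

Thus (ii) is preserved, and the nerve is unchanged unless $\Delta\subseteq D_\rho$. If $\Delta\subseteq D_\rho$, then $D_\rho=\Delta$, and the faces that disappear are exactly those containing $\rho$. Every member that meets $\Delta$ then contains it, so $\{v:\Delta\subseteq D_v\}$ is the only facet containing $\rho$. Hence $\rho$ is a free face with $k$ vertices.
\end{proof}

The two lemmas combine to give the bound for disc systems. The search for a $3$-gon in the next proof is Steinitz's argument, which we include for completeness.

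\begin{lemma}\label{lemma:discs}
The nerve of every disc system is $3$-collapsible.
\end{lemma}

\begin{proof}
We use induction on the number of members plus the number of crossings. The empty system is trivial. Otherwise, by Lemma \ref{lemma:move}, it suffices to find a sequence of shrinking steps that lowers this sum.

Let $L$ be a minimal cell and apply Lemma \ref{lemma:smallest}. In the first alternative, $L$ is a $1$-gon and we delete it. So let $L\subseteq A$ be a simple lens with sides $\alpha\subseteq\partial A$ and $\beta$. We show that two crossings can be removed, by a second induction on the number of strands plus the number of crossings between strands.

\emph{If there are no strands}, $L$ is a $2$-gon. Shrinking $A$ across it removes two crossings.

\emph{If there are strands but no two cross}, fix an end $x$ of $\alpha$, and let $s$ be the strand that meets $\alpha$ closest to $x$. The part $\Delta$ of $L$ between $x$ and $s$ is a $3$-gon with a side on $\alpha$. Shrink $A$ across it. Then $L\setminus\inte N$ is a simple lens of the new system, whose strands are the old ones other than $s$.

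\emph{Suppose that some strands cross.} If $s$ and $s'$ cross at $z$, let $\Delta(s,s')\subseteq L$ be the disc bounded by the two \emph{legs}, which are the subarcs of $s$ and $s'$ from $\alpha$ to $z$, and the \emph{base}, which is the subarc of $\alpha$ between them. Neither $s$ nor $s'$ enters the interior of this disc after $z$, since by (b) and (c) it could not then reach $\beta$.

Call the ordered pair $(s,s')$ \emph{admissible} if $z$ is the first crossing with another strand along $s$, starting from $\alpha$. Admissible pairs exist. Choose one for which $\Delta=\Delta(s,s')$ is minimal under inclusion.

We claim that no other strand meets $\Delta$. An arc in which another strand meets $\Delta$ has no end on the leg of $s$, by admissibility. It has at most one end on the base, by (b), and at most one on the leg of $s'$, by (c). So it joins the base to the leg of $s'$. If there are such strands, let $s''$ be the one that crosses $s'$ closest to $\alpha$. Then $(s',s'')$ is admissible and $\Delta(s',s'')\subsetneq\Delta$, contrary to our choice.

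Hence $\Delta$ is a $3$-gon with a side on $\alpha$. Shrink $A$ across it. Then $L\setminus\inte N$ is a simple lens of the new system. The strands $s$ and $s'$ now start just beyond $z$, and the other strands are unchanged, so there is one crossing fewer between strands.

In the last two cases the total number of crossings of the system stays the same, and the second induction applies.
\end{proof}

The sets of a good cover may have wild boundaries. The next lemma removes this difficulty.

\begin{lemma}\label{lemma:tame}
Every good cover $(U_v)_{v\in V}$ on a surface has the same nerve as some disc system.
\end{lemma}

\begin{proof}
Let $K$ be the nerve. In this proof, faces are nonempty. We first construct compact polyhedra $T_v\subseteq U_v$ such that $T_\sigma$ is contractible for every face $\sigma$. For non-faces, $T_\sigma\subseteq U_\sigma$ is automatically empty.

\emph{Connecting.} Choose a point $x_\sigma\in U_\sigma$ for every face $\sigma$, and start with $T_v=\{x_\sigma:v\in\sigma\}$. Process the faces once each, in order of nondecreasing size. To process $\sigma$, join the finitely many components of the current $T_\sigma$ by arcs in $U_\sigma$, and add these arcs to $T_v$ for all $v\in\sigma$. Let $T'_\sigma$ be the set $T_\sigma$ just after this step. It is connected, and it contains $x_\rho$ for every face $\rho\supseteq\sigma$.

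We show by downward induction on $|\sigma|$ that the final $T_\sigma$ is connected. A point $z\in T_\sigma\setminus T'_\sigma$ lies on an arc added for a later face $\tau$, and $\tau\not\subseteq\sigma$. So $z\in T_\rho$ for $\rho=\sigma\cup\tau$, which is therefore a face larger than $\sigma$. By induction $T_\rho$ is connected. It is contained in $T_\sigma$ and joins $z$ to $x_\rho\in T'_\sigma$.

\emph{Filling.} For each $v$ in turn, add to $T_v$ its \emph{holes}, the components of $U_v\setminus T_v$ that are bounded in $U_v\cong\R^2$. The set $T_v$ remains a connected compact polyhedron in $U_v$.

Each $T_\sigma$ also remains connected. Indeed, let $\sigma=\tau\cup\{v\}$ be a face, with $v\notin\tau\neq\emptyset$, and let $z\in T_\tau$ lie in a hole of $T_v$. The connected polyhedron $T_\tau$ contains the old $T_\sigma$, which is nonempty. Follow a path in $T_\tau$ from $z$ until it first meets the old $T_v$. Before that moment the path stays in the hole. So it joins $z$ to the old $T_\sigma$ inside the new one.

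After all holes are filled, consider a simple closed curve in $T_\sigma$. It bounds a disc in $U_\sigma\cong\R^2$. For each $v\in\sigma$, this is the disc it bounds in $U_v$, and so the disc lies in $T_v$. Hence $T_\sigma$ is a simply connected compact polyhedron in the plane $U_\sigma$, and is therefore contractible.

\emph{Thickening.} Subdivide the triangulation so that each $T_v$ is a full subcomplex, that is, a subcomplex containing every simplex spanned by its vertices. Let $g_v$ be linear on each simplex, with value $0$ at the vertices of $T_v$ and $1$ at all other vertices. Put
\[
D_v=\{z: g_v(z)\le\varepsilon_v\},\qquad 0<\varepsilon_v<1/|V|.
\]
For generic $\varepsilon_v$, the level curves $\{g_v=\varepsilon_v\}$ are in general position. Each nonempty $D_\sigma$ is then a compact surface with boundary.

For $z\in D_\sigma$, the total barycentric weight of $z$ on vertices outside $T_\sigma$ is at most $\sum_{v\in\sigma}g_v(z)<1$. Scale these weights continuously to zero and renormalize. This does not increase any $g_v$ with $v\in\sigma$, and by fullness it ends in $T_\sigma$. Thus $D_\sigma$ is empty when $T_\sigma$ is, and otherwise deformation retracts onto $T_\sigma$. A compact contractible surface is a closed disc, so $(D_v)_{v\in V}$ is a disc system with nerve $K$.
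\end{proof}

Theorem \ref{thm:main} follows from Lemmas \ref{lemma:discs} and \ref{lemma:tame}.

\medskip

It remains to treat higher dimensions. A \emph{tethered family} in a closed cube $Q\subseteq\R^3$ is a finite family of compact polyhedra $S_v\subseteq Q$ with two properties. First, every nonempty $S_\sigma$ is contractible. Second, if $F_1,\ldots,F_m$ are the facets of the nerve, there are distinct points $p_1,\ldots,p_m\in\partial Q$ such that
\[
S_v\cap\partial Q=\{p_r: v\in F_r\}\quad\text{for all } v.
\]

\begin{lemma}\label{lemma:space}
If $K$ is the nerve of a nonempty tethered family, then some tethered family has a nerve $K'$ with $\fr(K')\ge\fr(K)+1$.
\end{lemma}

\begin{proof}
Let $J=\Z/2^{m+1}\Z$ and $a_r=2^r-1$ for $0\le r\le m$. The differences $a_r-a_s$ with $r\ne s$ are distinct and nonzero in $J$. So any two of the sets $\{j+a_0,\ldots,j+a_m\}$, $j\in J$, share at most one element.

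Place disjoint small cubes $Q_j$, $j\in J$, in $\inte Q$. Put in $Q_j$ a scaled copy of the given family, with sets $S_{j,v}$ and marked points $p_{j,r}$. For each $j$ and $1\le r\le m$, draw an arc $\gamma_{j,r}$ from $p_{j,r}$ to an unmarked point of $\partial Q_{j+a_r}$, and an arc $\delta_{j,r}$ from $p_{j,r}$ to $\partial Q$. In three dimensions we can choose the arcs so that their interiors lie in $\inte Q$ and avoid the small cubes, and so that they are disjoint except for the common starting point of $\gamma_{j,r}$ and $\delta_{j,r}$. Define
\[
C_j=Q_j\cup\bigcup_{r=1}^m\delta_{j,r},\qquad
R_{j,r}=\delta_{j,r}\cup\gamma_{j,r}\cup C_{j+a_r},\qquad
T_{j,v}=S_{j,v}\cup\bigcup_{r:\,v\in F_r}R_{j,r}.
\]
Let $K'$ be the nerve of the family $(T_{j,v})$.

For fixed $j$, the sets $R_{j,r}$ are contractible and pairwise disjoint, and $R_{j,r}\cap Q_j=\{p_{j,r}\}$. Hence
\[
\bigcap_{v\in\sigma}T_{j,v}=S_{j,\sigma}\cup\bigcup_{r:\,\sigma\subseteq F_r}R_{j,r},
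\]
which is contractible for nonempty $\sigma\in K$ and empty for $\sigma\notin K$.

Now consider an intersection involving two different first indices. The set $T_{i,v}$ lies in the union of $C_{i+a_0},\ldots,C_{i+a_m}$ and the interiors of the arcs $\gamma_{i,r}$. These interiors meet only sets with first index $i$. By the choice of the $a_r$, the intersection therefore lies in a single $C_j$. Put $P_j=\{(j-a_r,v):1\le r\le m,\ v\in F_r\}$. Then
\[
T_{i,v}\cap C_j=
\begin{cases}
C_j & \text{if } (i,v)\in P_j,\\
S_{j,v}\cup\bigcup_{r:\,v\in F_r}\delta_{j,r} & \text{if } i=j,\\
\emptyset & \text{otherwise.}
\end{cases}
\]
So the intersection is empty, or $C_j$, or a contractible $S_{j,\sigma}$ with some arcs attached at single points. Thus all nonempty intersections are contractible.

These descriptions show that every face of $K'$ lies in one of the faces
\[
G_{j,r}=(\{j\}\times F_r)\cup P_j .
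\]
The sets indexed by $G_{j,r}$ intersect in $S_{j,F_r}\cup\delta_{j,r}$, and these intersections are pairwise disjoint. So the $G_{j,r}$ are distinct and are exactly the facets of $K'$. The ends of the arcs $\delta_{j,r}$ on $\partial Q$ make the new family tethered.

Finally, let $\rho$ be a free face of $K'$ contained in $G_{j,r}$, and put $\sigma=\{v:(j,v)\in\rho\}$. If $\sigma\subseteq F_s$, then $\rho\subseteq G_{j,s}$, so $s=r$. Thus $\sigma$ is free in $K$. Moreover $\rho\ne\{j\}\times\sigma$, because $\{j\}\times\sigma\subseteq P_{j+a_r}$ also lies in the facet $G_{j+a_r,1}$. Hence $|\rho|\ge\fr(K)+1$.
\end{proof}

We can now answer Tancer's question in full.

\begin{theorem}\label{thm:f}
$f(2)=3$, and $f(d)=\infty$ for every $d\ge3$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:main} and Tancer's example give $f(2)=3$.

Two distinct points of $\partial Q$ form a tethered family whose nerve has $\fr=1$. By Lemma \ref{lemma:space}, for every $k$ there is a tethered family $(S_v)$ whose nerve $K$ has $\col(K)\ge\fr(K)\ge k$. We turn it into a good cover.

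Triangulate $\R^3$ so that all $S_v$ are subcomplexes. For a simplex $\tau$, let $B(\tau)$ be the closed star of its barycenter in the second barycentric subdivision. For a subcomplex $S$, the union $N(S)=\bigcup_{\tau\in S}B(\tau)$ is a regular neighborhood of $S$. Stars $B(\tau)$ have a common point only if their simplices form a chain, and the smallest simplex of a chain lies in every subcomplex containing a member of the chain. Therefore
\[
\bigcap_{v\in\sigma}N(S_v)=N(S_\sigma).
\]
For a nonempty face $\sigma$, this is a compact contractible $3$-manifold, so its boundary is a $2$-sphere. Every polyhedral $2$-sphere in $\R^3$ bounds a ball \citep{A1924}. Hence the sets $\inte N(S_v)$ form a good cover in $\R^3$ with nerve $K$. For $d>3$, take their products with $\R^{d-3}$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

Theorem \ref{thm:f} shows that Wegner's conjecture fails by exactly one in the plane, and by an unbounded amount from dimension three on. The proof explains the extra one. In Wegner's sweep of convex sets, an intersection disappears when the moving line passes a point determined by at most two sets. In our proof the moving curve is the boundary of a member of the family, and that member becomes the third vertex of the free face.

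It matters that the smallest cell is chosen with both labels allowed, as it is in \citep{HWLW2017}, although a nerve records only the label ``inside''. The exchanges in Lemma \ref{lemma:smallest} give no control over the side of a new curve on which the smaller cell lies. Property (ii) is used afterwards, to rule out the one labeling that would force a member to grow.

This is also the step that limits the method. Consider open sets in the plane whose nonempty intersections are connected but may have holes. A smallest lens can then lie outside both of its sets, and emptying it may add faces to the nerve. We do not know whether the nerves of such families have bounded collapsibility.

In $\R^3$, the remaining question is quantitative. We made no attempt to keep the families in Lemma \ref{lemma:space} small, and it would be interesting to find the largest collapsibility of the nerve of a good cover with $n$ sets.

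\end{document}
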